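# Localization of Unknown Forced Inputs without Mutual Incoherence: A Screened Group LASSO Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to locate a few active inputs of a known linear system from noisy outputs and an unknown initial state. Anguluri, Sankar and Kosut proved that the group LASSO does so under a mutual incoherence condition. We add a screening step and prove a theorem that contains their recovery guarantee. Incoherence and shrinkage bias now involve only the *coherent core*, a set of sources whose waveforms are nearly filtered combinations of one another. On long records the core is empty for independently perturbed inputs and for periodic inputs with distinct fundamental frequencies. Localization then takes polynomial time and needs neither incoherence nor stability. We also find the exact number of sensors needed when the core is empty. For almost every system of sufficiently large order, $s$ such sources among $m$ candidates require $s+1$ sensors if the inputs have a known bound, and $s+2$ otherwise. Mutual incoherence for all supports requires at least $\min\{m,s^3\}/66$ sensors.

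## I. Introduction

A faulty exciter, stabilizer or cyclic load can drive a sustained oscillation through a power grid. Before the device can be disconnected, it must be found among many candidates using a few noisy sensors. Actuator faults and attacks pose the same problem in other networks.

Anguluri, Sankar and Kosut [1] model this task by a linear system with $m$ input channels, $p$ sensors and $N+1$ samples. Their main result [1, Thm. 4] shows that a group LASSO recovers the active set with high probability. It assumes that each inactive channel responds almost orthogonally to the active ones. As we show below, this assumption is expensive in sensors. For a stable system, the input amplitude required by that theorem also grows at least like $\sqrt N$.

We change the estimator in one place. A screening step first selects a set $\widehat R$ of sources, and these are left unpenalized:

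$$
(\widehat x_0,\widehat u)\in\arg\min_{x_0,u}\ \frac1{2T}\Big\|y-Ox_0-\sum_{j=1}^mJ_ju_j\Big\|^2+\lambda_T\sum_{j\notin\widehat R}\|u_j\|.\tag{1}
$$

Here $O$ and $J_j$ are the observability and impulse response matrices, and $T=p(N+1)$. The estimated active set is $\widehat S=\widehat R\cup\{j:\widehat u_j\ne0\}$. Screening looks for sources whose waveforms cannot be cancelled by filtering the other sources.

*Paper Contributions:*

1. Theorem 1 confines the incoherence condition and the shrinkage term of [1, Thm. 4] to the coherent core. Switching screening off gives back the support and error guarantees of [1]. If the core is empty, screening alone recovers the active set without knowing its size, also under process noise.
2. Screening has a search depth $c$ and solves at most $m^c$ linear systems per round. Depth one covers generic inputs, and depth $s$ covers arbitrary waveforms of sufficient energy on $s$ sources. Theorem 2 shows that at each depth our condition on the system is necessary for every estimator. The generic sensor count is exactly $s+c$ for bounded inputs and $s+c+1$ otherwise.
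3. Proposition 2 bounds from below the number of sensors required by the condition of [1]. Section V shows that forcing amplitudes of order $N^{-1/4}$ suffice for screening. It also gives a system on which screening succeeds and the plain group LASSO fails for every $\lambda_T$.

*Related Literature:* Noise-free recovery of sparse inputs by $\ell_1$-minimization was guaranteed under a coherence bound in [2] and characterized by a nullspace property in [3]. Regularized and Bayesian smoothers are developed in [4], the area is surveyed in [5], and [6] treats the detection of one impulsive fault. Identifiability of $s$ arbitrary inputs is governed by the subsystems with $2s$ inputs [7], [8], which corresponds to our case $c=s$.

For static sensor arrays, the trade-off between signal rank and sensor count is classical [9], [10]. MUSIC and rank-aware pursuit need only $s+1$ sensors for linearly independent signals [10], and noisy guarantees appear in [11]. These are the closest precedents for our sensor counts, but they involve no dynamics, unknown state or invariant zeros. We know of no earlier polynomial-time, finite-sample guarantee for the model of [1] at the minimal number of sensors.

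Several ingredients are borrowed. Our score is a noise-corrected minimum-variance beamformer [12], [13], restricted to parity-space filters [14]. Nulling previously found sources is used in [15], and leaving a known partial support unpenalized is the idea of [16]. We analyze (1) by the primal-dual witness method [17], as does [1]. The energy scale $\sqrt N$ of quadratic statistics is known from orthogonal group models [18].

*Mathematical Notation:* We write $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_\infty$ the maximum norm or its induced matrix norm, and $X^+$ the pseudoinverse. The matrix $B_F$ consists of the columns of $B$ indexed by $F$. The vector $y[a:b]$ stacks $y[a],\dots,y[b]$.

## II. Problem Setup and Preliminaries

### A. Linear dynamics and filters

Consider

$$
x[k+1]=Ax[k]+Bu^*[k],\qquad y[k]=Cx[k]+v[k],\qquad 0\le k\le N,\tag{2}
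$$

with $x[k]\in\mathbb R^n$ and i.i.d. noise $v[k]\sim\mathcal N(0,\sigma^2I_p)$. The matrices and $\sigma>0$ are known. The initial state $x_0^*$ and the waveforms $u_j^*\in\mathbb R^{N+1}$ are deterministic and unknown. Random inputs independent of the noise are covered by conditioning.

Let $S=\{j:u_j^*\ne0\}$ and $m^*=|S|<m$. Stacking the outputs gives

$$
y=y^0+v,\qquad y^0=Ox_0^*+\sum_{j\in S}J_ju_j^*=\Psi_S\beta^*,
$$

where $\Psi_S=[O,\,(J_j)_{j\in S}]$ and $\beta^*=(x_0^*,(u_j^*)_{j\in S})$. Block row $k$ of $O$ is $CA^k$. Block $(k,l)$ of $J_j$ is $CA^{k-l-1}B_{\{j\}}$ if $k>l$, and zero otherwise.

Fix a half-width $\ell\le N/2$ and put

$$
L=2\ell+1,\qquad \mathcal I=\{\ell,\dots,N-\ell\},\qquad K=|\mathcal I|.
$$

A filter $h\in\mathbb R^{pL}$ acts by $(h\star y)[k]=h^{\mathsf T}y[k-\ell:k+\ell]$ for $k\in\mathcal I$. We write $\|\cdot\|_{\mathcal I}$ for the Euclidean norm over $\mathcal I$. The filtered noise has variance $\|h\|_\Sigma^2=h^{\mathsf T}\Sigma h$, where $\Sigma=\sigma^2I_{pL}$.

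An *$F$-trajectory* is a noise-free trajectory with arbitrary initial state and with inputs supported in $F\subseteq[m]$. For $j\in F$, define

$$
\begin{aligned}
\mathcal H_0(F)&=\{h:\ h\star y=0\text{ on every }F\text{-trajectory}\},\\
\mathcal H_j(F)&=\{h:\ h\star y=u_j\text{ on every }F\text{-trajectory}\}.
\end{aligned}
$$

Let $\bar O$ and $\bar J_i$ be the versions of $O$ and $J_i$ for $L$ samples. Then $\mathcal H_0(F)$ is given by the equations $h^{\mathsf T}\bar O=0$ and $h^{\mathsf T}\bar J_i=0$ for $i\in F$. For $\mathcal H_j(F)$, the row $h^{\mathsf T}\bar J_j$ must instead be the central unit vector. Hence every $h\in\mathcal H_j(F)$ satisfies

$$
(h\star y^0)[k]=u_j^*[k]+\sum_{i\in S\setminus F}h^{\mathsf T}\bar J_i\,u_i^*[k-\ell:k+\ell].\tag{3}
$$

### B. The coherent core

The *private energy* of source $j$ relative to a set $W$ is

$$
E(j\mid W)=\min_{\gamma}\sum_{k\in\mathcal I}\Big(u_j^*[k]-\sum_{i\in W}\sum_{|t|\le\ell}\gamma_{i,t}\,u_i^*[k+t]\Big)^2 .
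$$

It does not involve $(A,B,C)$, and it can only decrease as $W$ grows.

**Definition 1 (Coherent core).** Fix an integer $c\ge1$ and a level $\theta\in[0,\infty]$. A set $U\subseteq S$ is *coherent* if $E(j\mid U\setminus D)\le\theta$ whenever $j\in D\subseteq U$ and $|D|\le c$. The *core* $S_\theta$ is the union of all coherent sets.

For $c=1$, each member of a coherent set is, up to energy $\theta$, a filtered combination of the other members. For $c\ge m^*$, the core consists exactly of the sources with $\|u_j^*\|_{\mathcal I}^2\le\theta$.

### C. The screening step

For $\delta\in(0,1)$, set

$$
\zeta=2\sqrt{pL}+\sqrt{2\log(3L/\delta)},\qquad \varepsilon=2\zeta\sqrt{KL}+3L\zeta^2 .\tag{4}
$$

Thus $\varepsilon\ge12$, and $\varepsilon=O(\sqrt N)$ for fixed $p,\ell,\delta$. Define the corrected output energy and the score by

$$
Q(h)=\|h\star y\|_{\mathcal I}^2-K\|h\|_\Sigma^2,\qquad
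\rho_j(F)=\min_{h\in\mathcal H_j(F)}\big\{Q(h)+\varepsilon\|h\|_\Sigma^2\big\},
$$

with $\rho_j(F)=0$ if $\mathcal H_j(F)$ is empty. A *candidate for $R$* is a pair $(j,D)$ with $j\in D\subseteq[m]\setminus R$ and $|D|\le c$. Given a threshold $\tau\in[0,\infty]$, screening proceeds as follows.

1. Set $R=\emptyset$. Stop unless $Q(h)+\varepsilon\|h\|_\Sigma^2\ge0$ on $\mathcal H_0(\emptyset)$.
2. Stop if $Q(h)\le\varepsilon\|h\|_\Sigma^2$ on $\mathcal H_0(R)$.
3. Compute $\rho_j(R\cup D)$ for every candidate. Stop if no score exceeds $\tau$. Otherwise add the index $j$ of a best candidate to $R$ and return to step 2.

The final set is $\widehat R$. Steps 1 and 2 are semidefiniteness tests. Since $\mathcal H_j(F)\subseteq\mathcal H_0(\emptyset)$, step 1 makes each score a convex quadratic problem with linear equality constraints, so one linear system computes it. There are at most $m^c$ candidates in each of $|\widehat R|+1$ rounds. For fixed $c$, the number of arithmetic operations is therefore polynomial in $n,m,p,N$, whatever the value of $m^*$.

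## III. Delayed Reconstruction and Invariant Zeros

Screening depends on the system through the following quantity.

**Definition 2 (Gain).** A number $\nu$ is a *gain* if, for every $R\subsetneq S$ and every candidate $(j,D)$ for $R$, some $h\in\mathcal H_j(R\cup D)$ satisfies

$$
\|h\|_\Sigma^2\le\nu,\qquad \|h\star y^0-u_j^*\|_{\mathcal I}^2\le\nu .\tag{5}
$$

By convention, $\nu=\infty$ is always a gain.

These filters may depend on $S$, since only the analysis uses them. Their existence follows from rank conditions on

$$
\mathcal Z_F[z]=\begin{bmatrix}zI-A&-B_F\\ C&0\end{bmatrix}.
$$

Call $F$ *zero-free* if $\mathcal Z_F[z]$ has full column rank for every complex $z\neq0$. Call it *circle-free* if this holds for $|z|=1$. Both properties pass to subsets.

**Lemma 1.** *If $F$ is zero-free, then on $F$-trajectories $(x[k],u_F[k])$ is a fixed linear function of $y[k-n:k+n]$.*

This is a version of deadbeat reconstruction [19] that permits zeros at the origin. The Appendix includes a proof.

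**Proposition 1.** *There is a constant $\kappa$, depending only on $(A,B,C)$, such that $\kappa\sigma^2$ is a gain in each of the following cases.*

*(i) The set $S\cup D$ is zero-free whenever $|D|\le c$, and $\ell\ge n$.*

*(ii) The set $S\cup D$ is circle-free and $R\cup D$ is zero-free whenever $|D|\le c$ and $R\subsetneq S$, and $\ell\ge\kappa\log(2+\|u^*\|/\sigma)$.*

*Proof.* See Appendix.

Case (ii) truncates a two-sided inverse, a familiar device for nonminimum-phase systems; see [20] for that setting.

## IV. Location Recovery and Estimation Guarantees

Let $d\le N$ be a delay. Let $\Pi$ select from $\beta^*$ the $t_S=(N-d+1)m^*$ input samples at times $0,\dots,N-d$. Let $P_\theta$ be the coordinate projection onto the input blocks indexed by $S_\theta$.

**Assumption 1.** Consider the following conditions, with $C_0,c_{\min}>0$ and $\alpha\in[0,1)$.

- **(A1)** *Normalization:* $\max_j\|J_j\|\le C_0\sqrt T$.
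- **(A2)** *Delayed identifiability:* $\Pi\Psi_S^+\Psi_S=\Pi$ and $\|\Pi\Psi_S^+\|^2\le1/(Tc_{\min})$.
- **(A3′)** *Incoherence of the core:* $\|J_j^{\mathsf T}(\Psi_S^+)^{\mathsf T}P_\theta z\|\le\alpha$ for every $j\notin S$ and every $z$ whose blocks have norm at most one.

Conditions (A1) and (A2) are those of [1], in the form used in the proof there. In place of (A3′), that paper assumes

$$
\max_{j\notin S}\|\Psi_S^+J_j\|\le\alpha/m^*.\tag{A3}
$$

This implies (A3′), because $\|P_\theta z\|\le\sqrt{m^*}$. If the core is empty, (A3′) holds with $\alpha=0$ for every system.

**Theorem 1 (Location recovery).** *Let $\nu$ be a gain and let $\theta=\max\{2\tau,6\varepsilon\nu\}$. Suppose that $\tau\ge3\varepsilon\nu$ or that $S_\theta=\emptyset$.*

*(a) (Screening) With probability at least $1-\delta$,*

$$
S\setminus S_\theta\subseteq\widehat R\subseteq S .
$$

*Suppose also that $S\ne\emptyset$, that Assumption 1 holds, and that*

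$$
\lambda_T\ge\frac{C_0\sigma}{(1-\alpha)\sqrt T}\Big(\sqrt{N+1}+\sqrt{2\log\tfrac{m-m^*}{\delta}}\Big).\tag{6}
$$

*Then, with probability at least $1-4\delta$, every minimizer of (1) satisfies the following.*

*(b) (No false inclusion) $\widehat S\subseteq S$.*

*(c) ($\ell_\infty$ bound) $|\widehat u_j[k]-u_j^*[k]|<\beta_{\min}$ for all $j\in S$ and $k\le N-d$, where*

$$
\beta_{\min}=\sigma\sqrt{\frac{2\log(t_S/\delta)}{Tc_{\min}}}+\lambda_T\Big\|\Pi\Big(\frac{\Psi_S^{\mathsf T}\Psi_S}{T}\Big)^{+}P_\theta\Big\|_\infty .\tag{7}
$$

*(d) (No false exclusion) If $\max_{k\le N-d}|u_j^*[k]|\ge\beta_{\min}$ for every $j\in S_\theta$, then $\widehat S=S$.*

*Proof.* See Appendix.

To recover [1, Thm. 4(b)–(d)], take $\tau=\nu=\infty$. Then $\widehat R=\emptyset$ and $S_\theta=S$. If $\delta_0$ is the deviation parameter of [1], put $\delta=\exp(-T\delta_0^2/2)$. The penalty chosen there satisfies (6), and (7) is at most the bound stated there. Part (a) of that theorem concerns the number of minimizers, which plays no role here.

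At the other extreme, suppose the core is empty at level $6\varepsilon\nu$ and take $\tau=0$. Part (a) gives $\widehat R=S$. This uses no part of Assumption 1, and the algorithm needs neither $\nu$ nor $m^*$. The second term of (7) also vanishes.

That term is the dominant one in [1]. Indeed, $T\lambda_T\ge\sigma\sqrt{N+1}\max_j\|J_j\|$, and by (A2) the diagonal entries of $(\Psi_S^{\mathsf T}\Psi_S)^+$ selected by $\Pi$ are at least $\|\Psi_S\|^{-2}$. For stable $A$ the norm $\|\Psi_S\|$ is bounded, so the term is at least of order $\sigma\sqrt N$.

Finite gains need rank conditions that (A3) does not imply. The next theorem shows that the zero-free condition cannot be weakened. Let $\mathcal U(\theta)$ be the set of pairs $(x_0^*,u^*)$ with at most $s$ active sources and $S_\theta=\emptyset$. Call a class *ambiguous* if two of its members have different active sets and the same $y^0$. On such a class, every estimator has worst-case error probability at least $1/2$.

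**Theorem 2 (Exact sensor count).** *Let $1\le c\le s$ and $m\ge s+c$, and use screening with $\tau=0$.*

*(a) Let $(A,C)$ be observable, $\ell\ge n$ and $K\ge2s$. If every set of $s+c$ sources is zero-free, then $\mathbb P(\widehat R=S)\ge1-\delta$ throughout $\mathcal U(6\kappa\sigma^2\varepsilon)$. Otherwise $\mathcal U(\theta)$ is ambiguous for every finite $\theta$.*

*If $n>s+c$, the following hold for Lebesgue-almost every $(A,B,C)$.*

*(b) The first alternative in (a) holds if and only if $p\ge s+c+1$.*

*(c) If $p=s+c$ and $\ell\ge\kappa\log(2+M/\sigma)$, then $\mathbb P(\widehat R=S)\ge1-\delta$ for all members of $\mathcal U(6\kappa\sigma^2\varepsilon)$ with $\|u^*\|\le M$.*

*(d) If $p<s+c$, there is $\kappa'>0$ such that $\mathcal U(K/\kappa')$ is ambiguous for every $\ell$ and every $K\ge\kappa'$, even among inputs with $\|u^*\|_\infty\le2$.*

*Proof.* See Appendix.

For inputs of bounded amplitude, part (c) applies with $\ell=O(\log N)$. Private energy of order $\sqrt N\log N$ then suffices with $s+c$ sensors. With one sensor fewer, even private energy proportional to $N$ can fail to determine the sources.

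### A. Extension to noisy dynamics

Add i.i.d. process noise $w[k]\sim\mathcal N(0,\Sigma_w)$ to the state equation. Let $v[k]\sim\mathcal N(0,\Sigma_v)$ with $\Sigma_v\succ0$. The two sequences are independent and both covariances are known. In [1] this case is handled through the norm of the covariance of the whole record, which can diverge with $N$ when $A$ is not stable.

Screening needs only the covariance of one window. Let $\xi_k\in\mathbb R^{pL}$ be the output over $[k-\ell,k+\ell]$ produced by the noise alone, starting from the zero state at time $k-\ell$. Redefine $\Sigma=\operatorname{Cov}(\xi_k)\succ0$.

**Corollary 1.** *Theorem 1(a) holds for this model and every $A$. Under the hypothesis of Proposition 1(i), there is a finite gain depending only on $(A,B,C,\Sigma_w,\Sigma_v)$.*

### B. The sensor cost of mutual incoherence

Since $S$ is unknown, a sensor layout can be certified in advance only by checking every possible support.

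**Proposition 2.** *Let $m\ge4s$ and suppose that $1$ is not an eigenvalue of $A$. Suppose that every set $S$ of size $s$ is zero-free and satisfies (A3) for infinitely many $N$. Then $p\ge\min\{m,s^3\}/66$.*

Corollary 1 and Proposition 2 are proved in the Appendix.

## V. Examples

We illustrate the results analytically, starting with two standard types of forcing.

**Proposition 3.** *(i) (Perturbed inputs) For $j\in S$, let $u_j^*=\phi_j+\varsigma\eta_j$, where the $\phi_j$ are arbitrary deterministic waveforms and the $\eta_j$ are independent standard Gaussian vectors. If $K\ge2m^*L$ and $\theta<\varsigma^2K/4$, then $S_\theta=\emptyset$ for $c=1$ with probability at least $1-m^*e^{-K/32}$.*

*(ii) (Periodic inputs) For $j\in S$, let*

$$
u_j^*[k]=\sum_{l=1}^Ha_{j,l}\cos(2\pi lf_jk+\varphi_{j,l}),\qquad 0<f_j<\tfrac1{2H},\quad |a_{j,1}|\ge a .
$$

*Suppose that at most $c$ sources share any one fundamental $f_j$. Let $\Delta$ be the least distance modulo one between distinct numbers $\pm lf_j$. Then $S_\theta=\emptyset$ whenever $\theta<a^2(K-1-1/\Delta)/2$.*

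*Proof.* See Appendix.

Harmonics of different sources may coincide in (ii). For a fixed system as in Proposition 1(i), fixed frequencies and fixed $\delta$, it suffices that $a$ or $\varsigma$ exceed a constant multiple of $\sigma N^{-1/4}$.

*(Failure of the plain group LASSO)* Let $A=0$, $C=I_3$ and $\sigma=1$. Let $B$ have the unit columns $(1,0,0)$, $(0,1,0)$ and $(2,2,1)/3$. Take

$$
u_1^*[k]=\cos(\pi k/5)+\cos(2\pi k/5),\qquad u_2^*[k]=\cos(2\pi k/5),\qquad u_3^*=0 .
$$

The set $\{1,2,3\}$ is zero-free. By Theorem 1(a) and Propositions 1 and 3, screening with $c=1$, $\ell=3$, $\tau=0$ and $\delta=1/N$ returns $\{1,2\}$ with probability tending to one.

Now take $\widehat R=\emptyset$ and any $\lambda_T>0$. Let $Y_i$ be the record of sensor $i$ at times $1,\dots,N$, and put $z_i=Y_i/\|Y_i\|$. If a minimizer has support $\{1,2\}$, its residuals at the three sensors are $T\lambda_Tz_1$, $T\lambda_Tz_2$ and $Y_3$. Optimality for source 3 then requires

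$$
\Big\|\tfrac23(z_1+z_2)+\frac{Y_3}{3T\lambda_T}\Big\|\le1 .
$$

By the law of large numbers, $z_1^{\mathsf T}z_2\to1/\sqrt{12}$ and $z_3^{\mathsf T}(z_1+z_2)\to0$. The squared distance from $\frac23(z_1+z_2)$ to the span of $Y_3$ therefore tends to $\frac89(1+1/\sqrt{12})>1$. With probability tending to one, no value of $\lambda_T$ gives the correct support.

## VI. Conclusions

After screening, mutual incoherence is needed only for sources whose waveforms are coherent. The other sources can be located under a rank condition, with the smallest number of sensors that permits it.

The method assumes a known model and noise covariance. The constant $\kappa$ can be large near systems that violate the rank conditions, and we have not tested the method numerically. We do not claim that the constants in (4) or the cost $m^c$ are optimal.

## VII. Appendix

### A. Standard facts and a uniform noise bound

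We use the following results.

- **(F1)** [21, Thm. II.13] Let $G$ be an $a\times b$ standard Gaussian matrix. Each of the events $\|G\|>\sqrt a+\sqrt b+t$ and $\min_{\|\omega\|=1}\|G\omega\|<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.
- **(F2)** (Gaussian concentration) For a matrix $X\neq0$ and a standard Gaussian vector $\eta$, we have $\mathbb P(\|X\eta\|\ge\|X\|_{\mathrm F}+t\|X\|)\le e^{-t^2/2}$.
- **(F3)** [22, Lemma 1] $\mathbb P(\chi_f^2\le f/2)\le e^{-f/16}$.
- **(F4)** [23] If the real numbers $f_i$ are $\Delta$-separated modulo one, then $\sum_{k\in\mathcal I}|\sum_i\gamma_ie^{2\pi\mathrm if_ik}|^2\ge(K-1-1/\Delta)\sum_i|\gamma_i|^2$.

**Lemma 2.** *With probability at least $1-\delta$, every $h\in\mathcal H_0(\emptyset)$ satisfies*

$$
\tfrac12\|h\star y^0\|_{\mathcal I}^2-\varepsilon\|h\|_\Sigma^2\ \le\ Q(h)\ \le\ \tfrac32\|h\star y^0\|_{\mathcal I}^2+\varepsilon\|h\|_\Sigma^2 .\tag{8}
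$$

*Proof.* Split $\mathcal I$ into residue classes modulo $L$, of sizes $K_a$. Let the rows of $X_a$ and $V_a$ be the windows of $y^0$ and of the noise centered in class $a$. These windows are disjoint, so $G_a=V_a\Sigma^{-1/2}$ is a standard Gaussian matrix. Let $U_a$ be an orthonormal basis of the range of $X_a$. It is deterministic and has at most $pL$ columns, so $U_a^{\mathsf T}G_a$ is also standard Gaussian.

Apply (F1) with $t^2=2\log(3L/\delta)$. With probability at least $1-\delta$, for all $a$ and all $h$ with $\|h\|_\Sigma=1$,

$$
\big|\|V_ah\|-\sqrt{K_a}\big|\le\zeta,\qquad \|U_a^{\mathsf T}V_ah\|\le\zeta .
$$

On this event,

$$
\Big|\sum_a\|V_ah\|^2-K\Big|\le\sum_a\big(2\zeta\sqrt{K_a}+\zeta^2\big)\le2\zeta\sqrt{KL}+L\zeta^2,
$$

$$
2\sum_a|\langle X_ah,V_ah\rangle|\le2\zeta\sqrt L\,\|h\star y^0\|_{\mathcal I}\le\tfrac12\|h\star y^0\|_{\mathcal I}^2+2L\zeta^2 .
$$

Expanding $Q(h)=\sum_a\|X_ah+V_ah\|^2-K$ gives (8) for $\|h\|_\Sigma=1$. The general case follows by homogeneity. ∎

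### B. Proofs for Section III

*Proof of Lemma 1.* Let $\mathcal V_i$ be the space of states from which some input in $F$ keeps the first $i$ outputs zero. Then $\mathcal V_0=\mathbb R^n$ and

$$
\mathcal V_{i+1}=\{x\in\ker C:\ Ax\in\mathcal V_i+\operatorname{range}B_F\}.
$$

These spaces decrease, so $\mathcal V:=\mathcal V_n=\mathcal V_{n+1}$. Hence $\mathcal V\subseteq\ker C$, and there is a matrix $\Phi$ such that $\bar A=A+B_F\Phi$ maps $\mathcal V$ into itself.

An eigenvector $x$ of $\bar A|_{\mathcal V}$ with eigenvalue $z$ gives $\mathcal Z_F[z](x,\Phi x)=0$. Thus $z=0$, and $\bar A^n$ vanishes on $\mathcal V$.

Next suppose that $B_Fa\in\mathcal V$. Solve $(I-\bar A)x=B_Fa$ in $\mathcal V$. Then $\mathcal Z_F[1](x,\Phi x+a)=0$, which forces $a=0$.

Now consider an $F$-trajectory with $y[0:2n]=0$. We have $x[k]\in\mathcal V$ for $k\le n+1$. For $k\le n$,

$$
B_F(u_F[k]-\Phi x[k])=x[k+1]-\bar Ax[k]\in\mathcal V,
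$$

so $u_F[k]=\Phi x[k]$. It follows that $x[n]=\bar A^nx[0]=0$ and $u_F[n]=0$. By linearity, $(x[n],u_F[n])$ is a linear function of $y[0:2n]$. Time invariance gives the claim. ∎

*Proof of Proposition 1.* Fix $R\subsetneq S$ and a candidate $(j,D)$. Put $F=R\cup D$ and $U=S\cup D$. There are finitely many triples $(j,F,U)$, so it suffices to find a constant for each.

(i) Apply Lemma 1 to $U$ and pad the filter with zeros. This gives $h\in\mathcal H_j(U)\subseteq\mathcal H_j(F)$ whose norm does not depend on $\ell$ or $N$, and $h\star y^0=u_j^*$.

(ii) The real rational matrix $(\mathcal Z_U[1/z]^{\mathsf T}\mathcal Z_U[z])^{-1}\mathcal Z_U[1/z]^{\mathsf T}$ is a left inverse of $\mathcal Z_U[z]$ with no poles on the unit circle. Expand its row for input $j$ there as $\sum_{t\in\mathbb Z}[a_t^{\mathsf T},b_t^{\mathsf T}]z^t$. The coefficients are real and of size $O(\varrho^{|t|})$ for some $\varrho\in(0,1)$. Comparing powers of $z$ gives

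$$
b_t^{\mathsf T}C=a_t^{\mathsf T}A-a_{t-1}^{\mathsf T},\qquad -a_t^{\mathsf T}B_U=\mathbb 1\{t=0\}\,e_j^{\mathsf T},
$$

where $e_j$ selects input $j$. For $\kappa$ large enough, $q=\ell-n-1$ is nonnegative. On every $U$-trajectory, telescoping gives

$$
\sum_{|t|\le q}b_t^{\mathsf T}y[k+t]-a_q^{\mathsf T}x[k+q+1]+a_{-q-1}^{\mathsf T}x[k-q]=u_j[k].\tag{9}
$$

Define $h$ by replacing the two states in (9) with their reconstructions from Lemma 1 for the set $F$. This filter uses only $y[k-\ell:k+\ell]$, lies in $\mathcal H_j(F)$, and has norm bounded independently of $\ell$.

On a $U$-trajectory, the reconstruction error at time $k$ is a fixed linear function of $x[k-n]$ and $u_U[k-n:k+n]$. It vanishes on $F$-trajectories, so it depends only on $u_{U\setminus F}[k-n:k+n]$. Therefore

$$
\|h\star y^0-u_j^*\|_{\mathcal I}=O(\varrho^q\|u^*\|).
$$

For $\kappa$ large enough, the condition on $\ell$ gives $\varrho^q\|u^*\|\le\sigma$, and (5) holds with $\nu=\kappa\sigma^2$. ∎

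### C. Proofs for Section IV

*Proof of Theorem 1.*

*Part (a).* If $\theta=\infty$, then $S_\theta=S$, so either $\tau=\infty$ or $S=\emptyset$. When $\tau=\infty$ we have $\widehat R=\emptyset$ and the claim is immediate. In all other cases, work on the event (8). Step 1 then does not stop the algorithm. If $R=S$, then $h\star y^0=0$ on $\mathcal H_0(R)$, so step 2 stops it. This also settles $S=\emptyset$.

It remains to consider finite $\theta$ and a round with $R\subsetneq S$. Put $U=S\setminus R$. For a candidate with $j\notin S$, the filter in (5) and the upper bound in (8) give

$$
\rho_j(R\cup D)\le\tfrac32\nu+2\varepsilon\nu\le3\varepsilon\nu .\tag{10}
$$

Suppose that $U$ is not coherent. Choose $j\in D\subseteq U$ with $|D|\le c$ and $E(j\mid U\setminus D)>\theta$. The set $\mathcal H_j(R\cup D)$ is nonempty by Definition 2. By (3) and the lower bound in (8),

$$
\rho_j(R\cup D)\ge\tfrac12E(j\mid U\setminus D)>\max\{\tau,3\varepsilon\nu\}.\tag{11}
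$$

We also have $\|u_j^*\|_{\mathcal I}^2>6\varepsilon\nu$. Take the filter $h$ in (5) for the candidate $(j,\{j\})$. It lies in $\mathcal H_0(R)$. Since $\varepsilon\ge12$,

$$
\|h\star y^0\|_{\mathcal I}>(\sqrt{6\varepsilon}-1)\sqrt\nu\ge2\sqrt{\varepsilon\nu}.
$$

Thus $Q(h)>\varepsilon\nu\ge\varepsilon\|h\|_\Sigma^2$, and step 2 does not stop the algorithm. By (10) and (11), step 3 adds an element of $S$.

Suppose instead that $U$ is coherent. Then $S_\theta\ne\emptyset$, so $\tau\ge3\varepsilon\nu$. By (10), the algorithm either stops or adds an element of $S$.

By induction, $R\subseteq S$ throughout. The algorithm stops only when $S\setminus R$ is empty or coherent, and then $S\setminus R\subseteq S_\theta$.

*Part (b).* Write $\Psi=\Psi_S$ and $\Gamma=I-\Psi\Psi^+$. By (A1), $J_j^{\mathsf T}\Gamma$ has spectral norm at most $C_0\sqrt T$ and rank at most $N+1$. By (F2) and (6), with probability at least $1-\delta$,

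$$
\max_{j\notin S}\|J_j^{\mathsf T}\Gamma v\|<(1-\alpha)T\lambda_T .\tag{12}
$$

By (A2) and the scalar Gaussian tail bound, with probability at least $1-2\delta$,

$$
\|\Pi\Psi^+v\|_\infty<\sigma\sqrt{2\log(t_S/\delta)/(Tc_{\min})}.\tag{13}
$$

Neither event involves $\widehat R$. We argue deterministically on their intersection with the event in (a), which has probability at least $1-4\delta$.

Restrict (1) to inputs supported in $S$. A minimizer exists, because the objective is coercive once the unpenalized variables are minimized out. Its residual $r$ satisfies $\Psi^{\mathsf T}r=T\lambda_Tz$. The blocks of $z$ have norm at most one and vanish outside $S\setminus\widehat R\subseteq S_\theta$. Thus $z=P_\theta z$, and

$$
r=\Gamma r+(\Psi^+)^{\mathsf T}\Psi^{\mathsf T}r=\Gamma v+T\lambda_T(\Psi^+)^{\mathsf T}P_\theta z .
$$

By (A3′) and (12), $\|J_j^{\mathsf T}r\|<T\lambda_T$ for all $j\notin S$. The restricted minimizer therefore satisfies the optimality conditions of (1).

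The loss is strictly convex in the fitted vector, so every minimizer of (1) has this same residual $r$. A nonzero block $\widehat u_j$ with $j\notin S$ would require $\|J_j^{\mathsf T}r\|=T\lambda_T$. Hence $\widehat S\subseteq S$.

*Part (c).* For any minimizer, $\widehat\beta=(\widehat x_0,(\widehat u_j)_{j\in S})$ satisfies $\Psi(\widehat\beta-\beta^*)=v-r$. Multiplying by $\Pi\Psi^+$ and using (A2) gives

$$
\Pi(\widehat\beta-\beta^*)=\Pi\Psi^+v-T\lambda_T\Pi(\Psi^{\mathsf T}\Psi)^+P_\theta z .
$$

The claim follows from (13) and $\|z\|_\infty\le1$.

*Part (d).* Active sources outside the core belong to $\widehat R$ by (a). Those in the core have $\widehat u_j\ne0$ by (c). Together with (b), this gives $\widehat S=S$. ∎

*Proof of Theorem 2.*

*Part (a).* The first alternative follows from Proposition 1(i) and Theorem 1(a).

For the second, let $\mathcal Z_U[z_0](\xi,a)=0$ with $|U|=s+c$, $z_0\ne0$ and $(\xi,a)\ne0$. Observability gives $a\ne0$. Multiply by a complex scalar so that $\|a\|_\infty\le1$ and $\operatorname{Re}(a_iz_0^\ell)\ne0$ on the support of $a$. The inputs $\phi_i[k]=\operatorname{Re}(a_iz_0^k)$ and the initial state $\operatorname{Re}\xi$ produce zero output.

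Partition the support of $a$ into $D_1,D_2,W$ with $1\le|D_1|\le c$, $|D_2|\le c$ and $|W|\le s-c$. For $i\in W$, choose distinct $\omega_i\in(0,\pi)$ with $e^{\mathrm i\omega_i}\notin\{z_0,\bar z_0\}$. Define

$$
u_i=\phi_i\quad(i\in D_1),\qquad u_i[k]=\cos(\omega_ik)\quad(i\in W),
$$

with $u_i=0$ elsewhere, and put $u'=u-\phi$. The pairs $(\operatorname{Re}\xi,u)$ and $(0,u')$ have the same output. Their inputs are supported in $D_1\cup W$ and $D_2\cup W$, each of size at most $s$. The sources in $D_1$ are active only in the first pair.

Consider a nonempty subset $V$ of either active set. There are two cases.

- If $V$ contains some $j\in W$, take $D=\{j\}$. Then $E(j\mid V\setminus D)$ is at least the squared distance on $\mathcal I$ from $\cos(\omega_jk)$ to the span of $z_0^k$, $\bar z_0^k$ and $e^{\pm\mathrm i\omega_ik}$, $i\ne j$. At most $2s\le K$ distinct nonzero bases occur in total. The distance is therefore positive, by the Vandermonde determinant.
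- Otherwise $|V|\le c$. Take $D=V$ and any $j\in V$. Then $E(j\mid\emptyset)\ge\phi_j[\ell]^2>0$.

Both cores are thus empty at some positive level. Scaling the two pairs makes this level as large as desired.

*Parts (b) and (c).* Almost every $(A,C)$ is observable. Consider a set $F$ with $|F|\le s+c<n$. We need three facts, the first of which is well known for tall systems; compare [24].

If $p>|F|$, then $F$ is almost always zero-free. Indeed, $B_F$ is almost always injective, which excludes kernel vectors $(\xi,a)$ with $\xi=0$. For fixed $z$ and $(\xi,a)$ with $\xi\ne0$, the equation $\mathcal Z_F[z](\xi,a)=0$ imposes $n+p$ independent affine conditions on $(A,B,C)$. Up to scaling of $(\xi,a)$, these parameters form a complex variety of dimension $n+|F|$. The exceptional triples therefore lie in an algebraic set of codimension at least $p-|F|\ge1$. Its real points form a null set.

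If $p=|F|$, consider

$$
\pi(z)=\det\mathcal Z_F[z]=\det(zI-A)\det\big(C(zI-A)^{-1}B_F\big).
$$

This is a real polynomial of degree at most $n-p$. For $A=2I$ and $\det(CB_F)=1$, it equals $(z-2)^{n-p}$. Its coefficient of $z^{n-p}$, its constant term, and its resultant with $z^{n-p}\pi(1/z)$ are therefore nonzero polynomials in $(A,B,C)$. A root on the unit circle would make the resultant vanish. So almost always $F$ is circle-free but not zero-free.

If $p<|F|$, then $\mathcal Z_F[z]$ has a kernel for every $z$.

Applying these facts with $|F|=s+c$ proves (b). When $p=s+c$, they show that sets of size at most $s+c$ are circle-free and sets of size at most $s+c-1$ are zero-free. Proposition 1(ii) and Theorem 1(a) then give (c).

*Part (d).* Use the construction in (a) with $z_0=1$ and a real kernel vector. It does not depend on $\ell$ or $N$, and all inputs have amplitude at most two. In the first case above, (F4) bounds the private energy from below by $(K-1-1/\Delta)/2$ for a fixed $\Delta>0$. In the second, the energy equals $Ka_j^2$. For $\kappa'$ large enough, both exceed $K/\kappa'$ whenever $K\ge\kappa'$. ∎

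*Proof of Corollary 1.* A filter in $\mathcal H_0(\emptyset)$ removes the effect of the state at the start of its window. Hence $(h\star y)[k]=(h\star y^0)[k]+h^{\mathsf T}\xi_k$. Within a residue class modulo $L$, the $\xi_k$ depend on disjoint noise samples and are i.i.d. $\mathcal N(0,\Sigma)$. The proofs of Lemma 2 and Theorem 1(a) therefore apply with the $\xi_k$ as the rows of $V_a$.

The filters of Proposition 1(i) use only the central $2n+1$ samples and remove the state at the start of those samples. Their noise variances thus depend on neither $\ell$ nor $N$. ∎

*Proof of Proposition 2.* Let $G=C(I-A)^{-1}B$, with columns $g_j$. Every $G_S$ with $|S|=s$ is injective, because $S$ is zero-free. We first show that

$$
\|G_S^+g_j\|\le1/s\qquad(|S|=s,\ j\notin S).\tag{14}
$$

Put $\gamma=G_S^+g_j$ and $r=g_j-G_S\gamma$. Let $b\in\mathbb R^T$ be the constant signal with value $r$. The row $a^{\mathsf T}=r^{\mathsf T}C(I-A)^{-1}$ annihilates $B_S$. Every $S$-trajectory therefore satisfies $r^{\mathsf T}y[k]=a^{\mathsf T}(x[k]-x[k+1])$. Sum this over $n\le k<N-n$, apply Lemma 1 to the two end states, and bound the other $2n+1$ samples directly. This gives $|b^{\mathsf T}y|=O(\|y\|)$ uniformly in $N$. Hence $\|\Psi_S\Psi_S^+b\|=O(1)$.

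Constant inputs give constant outputs up to a free response. So $J_j\mathbf 1=\Psi_S\beta^0+b$, where $\beta^0$ has the constant input $\gamma$. For $\beta=\Psi_S^+J_j\mathbf 1$, we get $\Psi_S(\beta-\beta^0)=\Psi_S\Psi_S^+b$. By Lemma 1, the inputs of $\beta-\beta^0$ at times $n,\dots,N-n$ have total norm $O(1)$. Together with (A3), this gives

$$
\sqrt{N-2n}\,\|\gamma\|-O(1)\le\|\beta\|\le\sqrt{N+1}/s .
$$

Letting $N\to\infty$ proves (14).

Order the columns by increasing norm and put $\bar g_j=g_j/\|g_j\|$. Let $S\subseteq[j-1]$ have size $s$. By (14), the projection of $\bar g_j$ onto the range of $\bar G_S$ is $\bar G_S\bar\gamma$ with $\|\bar\gamma\|\le1/s$. This projection has norm at most $1/\sqrt s$. For $j>s$, the same norm bound holds for smaller subsets of $[j-1]$, by enlarging them.

Apply Gram–Schmidt in increasing order to $s$ columns with indices above $s$. The diagonal of the triangular factor has norm at most one, and its off-diagonal part has Frobenius norm at most one. Thus $\|\bar G_S\|\le2$ for such sets. For $j>2s$ and $S\subseteq\{s+1,\dots,j-1\}$ of size $s$, it follows that

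$$
\|\bar G_S^{\mathsf T}\bar g_j\|=\|\bar G_S^{\mathsf T}\bar G_S\bar\gamma\|\le4/s .
$$

Averaging over $S$ gives $\sum_{s<i<j}(\bar g_i^{\mathsf T}\bar g_j)^2\le16m/s^3$.

We finish with Welch's argument [25]. The Gram matrix of the last $m'=m-2s\ge m/2$ unit columns has trace $m'$ and rank at most $p$. Its squared Frobenius norm is therefore at least $m'^2/p$, and it is at most $m'+32m'm/s^3$. Hence

$$
\frac1p\le\frac2m+\frac{64}{s^3}\le\frac{66}{\min\{m,s^3\}}.\qquad∎
$$

### D. Proof of Proposition 3

(i) Condition on all inputs except $u_j^*$. Then $E(j\mid S\setminus\{j\})$ is the squared norm of the projection of $u_j^*|_{\mathcal I}$ onto a fixed subspace of dimension $f\ge K-(m^*-1)L\ge K/2$. It stochastically dominates $\varsigma^2\chi_f^2$. By (F3) and a union bound, all these energies exceed $\varsigma^2K/4$ with the stated probability. By monotonicity of $E$, no nonempty set is then coherent.

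(ii) Given a nonempty $U\subseteq S$, let $D$ consist of its members with the lowest fundamental, and take $j\in D$. Then $|D|\le c$. Every positive frequency in $U\setminus D$ lies strictly between $f_j$ and $1/2$. Subtracting shifts of those inputs from $u_j^*$ therefore leaves the coefficients at $\pm f_j$ unchanged. Both coefficients have modulus at least $a/2$. By (F4),

$$
E(j\mid U\setminus D)\ge a^2(K-1-1/\Delta)/2>\theta ,
$$

so $U$ is not coherent. ∎
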